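# Over-the-Air Aggregation under a Deadline in Heterogeneous Mobile Wireless Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-the-air federated learning must trade the inclusion of weak devices against receiver noise. The usual compromise is truncated channel inversion, in which a device waits until its channel exceeds the target signal-to-noise ratio (SNR) $\Gamma$. We determine the limit of this tradeoff, at the level of SNR exponents, when an exact aggregate of all devices is due within $n\ge2$ fading rounds. Let device $i$ have mean SNR $\Lambda_i^t\ge\Gamma$ in round $t$. Under Rayleigh fading, aggregation is possible when $\sum_i\prod_t(\sqrt\Gamma/\Lambda_i^t)$ is polynomially small and impossible when it is polynomially large. The optimal effective threshold is therefore $\sqrt\Gamma$, which doubles the payload of truncated inversion. We attain it with a code, FedROT, that uses only each device's current channel coefficient. The converse covers all protocols, including those with full channel statistics, causal knowledge of every channel, and noiseless feedback. For statistically identical devices we also remove the restriction $\Lambda_i^t\ge\Gamma$. There the bounds coincide in several regimes and always agree within 4%.

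## 1 Introduction

In federated learning, a parameter server repeatedly averages updates computed by many devices. Over-the-air (OTA) computation lets the wireless channel do the addition: all devices transmit together, each inverting its own fading coefficient [1, 2]. Under an energy constraint, the device in the deepest fade then sets the SNR for everyone. Truncated inversion silences such devices [3], and the resulting bias can be balanced against the noise when the channel statistics are known [4].

Xiang, Michelusi, Eldar and Su [5] consider heterogeneous mobile devices whose statistics are unknown and change over time. In their algorithm, FedOAG, a silenced device keeps its unsent update and delivers it in a later round. This removes the bias asymptotically, but a tradeoff remains. A high threshold gives a clean sum that is late, and a low threshold gives a timely sum that is noisy. They identify this tension between availability and signal quality, and note that a principled threshold appears to require channel distribution information (CDI).

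We ask how much of this tension belongs to the channel and how much to the thresholding rule. Specifically, how many bits of an aggregate that includes every device can reach the server in $n$ rounds, and what channel knowledge does this take?

**Contributions.**

- We propose FedROT, a code that delivers the exact sum at SNR $\Gamma$ whenever the *geometric mean* of each device's $n$ instantaneous SNRs exceeds $\sqrt\Gamma$, up to a subpolynomial factor. This guarantee holds for each channel realization and involves no fading model (Lemma 2).
- We prove a matching converse for arbitrary heterogeneous, time-varying mean SNRs above the target (Theorem 1). In this regime, global causal channel knowledge, CDI, feedback and nonlinear processing cannot improve the exponent. The same limit applies to high-precision federated learning (Corollary 1).
- For $m=P^\kappa$ Rayleigh devices with mean SNR $P$, we treat payloads of any size (Theorem 2). The optimal pre-log per round is $1-\kappa/2$ for $\kappa\le1$. For $1\le\kappa\le n/2$ it is $1/(2\kappa)$, exactly when $2\kappa$ is an integer and within 4% otherwise.

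**Organizations.** Section 2 discusses earlier work, and Section 3 gives the model. Section 4 constructs FedROT, Section 5 establishes its optimality, and Section 6 lists what remains open. Full proofs are in the appendices.

**Notations.** Logarithms are natural unless marked. We write $I$ for mutual information and $\mathsf h$ for differential entropy. We set $[m]=\{1,\dots,m\}$, $x_+=\max(x,0)$ and $W_S=(W_i)_{i\in S}$. The number of divisors of $M$ is $\tau(M)$, and $\tau(M)=M^{o(1)}$ [6, Theorem 315].

## 2 Related Work

| Protocol | Channel knowledge | Effective threshold | Payload |
|---|---|---|---|
| Truncated inversion with retries | own current coefficient | $\Gamma$ | $\mathcal E/n$ |
| **FedROT** | own current coefficient | $\sqrt\Gamma$ | $2\mathcal E/n$ |
| **Limit for all protocols** | all current and past coefficients, CDI, feedback | $\sqrt\Gamma$ | $2\mathcal E/n$ |
| With lookahead (Remark 1) | own future coefficients | $\Gamma^{1/n}$ | $\mathcal E$ |

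*Table 1. Leading-order payload over $n$ rounds of Rayleigh fading, where $\mathcal E=-\log\sum_i\prod_t(\Lambda_i^t)^{-1}$. The third row assumes $2\mathcal E/n\le\log\min_{i,t}\Lambda_i^t$.*

Nazer and Gastpar introduced computation rates for multiple-access channels and showed that lattice codes compute modular sums [1, 7]. For Rayleigh fading with global channel knowledge, Jeon, Wang and Gastpar [8] obtain upper and lower bounds whose gap is of order $\log m$. Jeon and Jung [9] achieve a rate that does not vanish with $m$ by scheduling groups of strong devices, and Wu et al. [10] extend this to wideband channels. These rates average over arbitrarily many fading states, so they do not address a deadline.

Tang et al. [11] spread one aggregation over several slots, letting each device transmit when its gain passes a threshold. The first row of Table 1 is our evaluation of this rule, which also underlies FedOAG. Dahl and Larsson [12] optimize analog precoders under local channel knowledge, and Jha [13] gives limits for optimization over a non-fading channel. We know of no earlier converse that separates causal from noncausal channel knowledge for deadline-limited aggregation.

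Several of our tools have precedents.

- The scaling regime is that of Zheng and Tse [14].
- Writing a prescribed coset through unusable positions goes back to Kuznetsov and Tsybakov [15], whose encoder knows those positions in advance.
- For $n=2$, our code is an encoder-side analogue of the permutation codes of Tavildar and Viswanath [16]. For larger $n$, it realizes arithmetically a coupling of uniform variables with constant sum [17].
- The converse splits the signal into levels as in [18], uses Shearer's argument [19], and exploits statistical symmetry in the spirit of [20]. Its new ingredient is a nested family of cuts selected by fading histories.

## 3 Problem Formulation

**Federated Learning System.** A server and $m$ devices minimize $F=\frac1m\sum_iF_i$. An unbiased step requires the sum of all $m$ local updates. As in [7], we model quantized updates as elements $W_1,\dots,W_m$ of a finite abelian group $\mathbb G$, which the protocol may choose. The server must output $W_\oplus=\sum_iW_i$. Corollary 1 returns to real vectors.

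**Communication Channel Model.** There are $n\ge2$ rounds of $\ell$ complex symbols each. In round $t$ the server receives
$$
Y^t=\sum_{i=1}^m h_i^tX_i^t+Z^t,\qquad \|X_i^t\|^2\le\ell,\qquad Z^t\sim\mathcal{CN}(0,I_\ell).
$$
This is the block-fading model with a per-round energy constraint used in [5], normalized so that $|h_i^t|^2$ is the instantaneous SNR. Noise is independent across rounds. Inputs, fading and noise are mutually independent.

**Assumption 1 (Fading).** The $h_i^t$ are independent. There are constants $a>0$, $A\ge1$ and gains $\Lambda_i^t>0$ such that
$$
x^a/A\le\Pr\big(|h_i^t|^2\le x\Lambda_i^t\big)\le Ax^a\qquad\text{for all }0<x\le1 .
$$

Rayleigh and Rician fading have $a=1$, and Nakagami fading has $a$ equal to its shape parameter. The gains $\Lambda_i^t$ are arbitrary and describe path loss and mobility. For random mobility, condition on the trajectories.

**Assumption 2 (Scaling).** We consider a sequence of networks indexed by a reference SNR $P\to\infty$. The numbers $n,a,A$ are fixed, $m\le P^A$, $\Lambda_i^t\le P^A$, and $\log\ell\le P^{o(1)}$.

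**Over-the-Air Computation.** A *protocol* knows all fading laws and may use shared randomness, which subsumes private randomness. Round $t$ has three steps.

1. All coefficients $h_1^t,\dots,h_m^t$ become public.
2. Each device publishes an error-free report from an alphabet of size at most $e^b$, where $b=o(\ell\log P)$.
3. Each device transmits $X_i^t$, and $Y^t$ becomes public.

Reports and transmissions are arbitrary functions of the device's input and the public history. Step 2 accommodates control messages such as quantized versions of the norm reports in [5].

The *payload* is $R=\ell^{-1}\log|\mathbb G|$. A payload of $\log\Gamma$ is, to leading order, what one round of an unfaded channel with SNR $\Gamma$ carries. A sequence of protocols is *reliable* if its error probability, maximized over the inputs, tends to zero.

## 4 Algorithm: FedROT

### 4.1 Overview

FedROT (**Fed**erated aggregation with **ROT**ating digits) uses no reports, no feedback, and no channel coefficient other than a device's own. It encodes each of the $2\ell$ real coordinates separately.

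Let $r=n-1$, fix integers $Q,c\ge2$, and put
$$
M=cQ^{r}-1,\qquad \mathbb G=\mathbb Z_M^{2\ell}.
$$
The server gives round $t$ a fixed weight $g_t\in\mathbb Z_M$. A device holding $w\in\mathbb Z_M$ must send integers $v^1,\dots,v^n$ with $\sum_tg_tv^t\equiv w$. The fading limits the size of $v^t$, and each limit is learned only when its round begins. Two mechanisms handle this.

**Digit shrinking (round 1).** Write the undelivered part of $w$ as $\sum_{k=0}^{r-1}s_kQ^k$. An amplitude of about $V$ in the first round can shrink all $r$ digits by a factor of about $V^{1/r}$. One weight works for every $V$.

**Lemma 1 (Covering).** Let $D=2(c+2\tau(M)^2)(1+\log_2M)$. There is a unit $g_1\in\mathbb Z_M$ with the following property. For every $V\in\{1,2,4,\dots\}$ with $V\le M$, every $w\in\mathbb Z_M$ has an integer representation
$$
w\equiv g_1v+\sum_{k=0}^{r-1}s_kQ^k,\qquad |v|\le D(V-1),\qquad |s_k|\le2cDQV^{-1/r}. \tag{1}
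$$

**Digit rotation (rounds $2$ to $n$).** For $t\ge2$ set $g_t=Q^{t-2}$ and
$$
\mu_{k,t}=\begin{cases}Q^{k-t+2},&k\ge t-2,\\ cQ^{\,r+k-t+2},&k<t-2.\end{cases}
$$
Since $cQ^r\equiv1$, we have $g_t\mu_{k,t}\equiv Q^k$. Digit $k$ can therefore be delivered in any round $t\ge2$ by sending $\mu_{k,t}s_k$. For each $k$, the exponent of $Q$ takes each of the values $0,\dots,r-1$ once, so
$$
\prod_{t=2}^n\mu_{k,t}\le c^rQ^{r(r-1)/2}. \tag{2}
$$

**Algorithm 1: FedROT** (one real coordinate, grid spacing $\Delta$)

*On each device, with input $w$ and amplitude budget $u^t=|h^t|/(\sqrt2\Delta)$ in round $t$:*

1. In round 1, if $u^1\ge M$, take $v^1=g_1^{-1}w\bmod M$ and all $s_k=0$. Otherwise let $V$ be the largest power of two not exceeding $\max(1,u^1/D)$, and take $v^1=v$ and the digits $s_k$ from (1).
2. In round $t\ge2$, select every unsent digit with $\mu_{k,t}|s_k|\le u^t/r$. Let $v^t$ be the sum of $\mu_{k,t}s_k$ over these digits, and mark them as sent.
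3. In every round, pair the integers $v^t,\tilde v^t$ of two real coordinates and transmit $\Delta(v^t+\mathrm i\tilde v^t)/h^t$.

*On the server:*

4. Round each real coordinate of $Y^t/\Delta$ to the nearest integer $y^t$, and output $\sum_tg_ty^t\bmod M$.

### 4.2 A Guarantee for Every Channel Realization

**Lemma 2 (Geometric mean).** FedROT always meets the energy constraint. Suppose that every device $i$ satisfies
$$
\Big(\prod_{t=1}^n|h_i^t|^2\Big)^{1/n}\ge 8n^2c^4D^2\Delta^2M. \tag{3}
$$
Then the output equals $W_\oplus$, except with probability at most $2n\ell e^{-\Delta^2/4}$ over the receiver noise.

The payload is $2\log M$, so the target SNR is $\Gamma=M^2$. For fixed $c$ and subpolynomial $\Delta$, the right side of (3) is $\Gamma^{1/2+o(1)}$.

## 5 Optimality Analysis

### 5.1 Assumptions and Preliminaries

The converse works within one large group of devices.

**Assumption 3 (A large group).** There are constants $\beta,\kappa>0$ and $\alpha_1,\dots,\alpha_n\ge\beta$, and a set $\mathcal I\subseteq[m]$, such that
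$$
\Lambda_i^t\le P^{\alpha_t}\ \ (i\in\mathcal I,\ t\in[n]),\qquad |\mathcal I|\ge P^{\,a\left(\kappa+\sum_t(\alpha_t-\beta)\right)} .
$$

Fix a reliable protocol, and let the $W_i$ be independent and uniform. Fix integers $J,K\ge2$, and put
$$
\delta=\beta/J,\qquad N=\lceil\kappa/\delta\rceil-1,\qquad \nu_f=P^{\beta-f\delta}\quad(0\le f\le J).
$$
Thus $N\delta<\kappa\le(N+1)\delta$ and $\nu_J=1$.

**Labels.** For each $i\in\mathcal I$ and each $t$, independently draw $f$ uniformly from $\{0,\dots,J\}$. If $|h_i^t|^2\le\nu_f$, assign the label $f$ with probability
$$
\frac{(\nu_fP^{-\alpha_t})^a}{A\Pr(|h_i^t|^2\le\nu_f)} .
$$
This is at most one by Assumption 1. In all other cases assign the label $\perp$.

A label $f$ certifies that $|h_i^t|^2\le\nu_f$. It occurs with probability $(\nu_fP^{-\alpha_t})^a/(A(J+1))$, which does not depend on $i$.

**Cuts.** A *path* is a string in $\{0,\dots,J\}^n$, and its *weight* is the sum of its entries. For a path of weight at most $N$, the number of devices carrying it is binomial with mean at least
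$$
P^{a(\kappa-N\delta)}/(A(J+1))^n\to\infty .
$$
With probability tending to one, each such path is therefore carried by at least $K^N$ devices. We condition on this event from now on. The error probability still tends to zero.

Give the devices independent uniform priorities. For $0\le x\le N$, let $S_x$ contain the $K^x$ highest-priority devices on each path of weight at most $x$. Then
$$
\emptyset\ne S_0\subseteq\dots\subseteq S_N,
$$
and $|S_N|$ does not depend on $P$. Every device in $S_N$ has SNR at most $P^\beta$ in every round.

All information quantities below are conditioned on the shared randomness, the fading, the labels and the priorities. These are independent of the inputs and the noise.

**Signal levels.** Fix a round $t$. Let $\Pi_t^-$ consist of the reports and channel outputs of rounds $1,\dots,t-1$, and let $\Pi_t$ also include the reports of round $t$. Define
$$
\mathcal C_x=(\Pi_t,W_{S_x^c}).
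$$
Take independent auxiliary noises $\Xi_f\sim\mathcal{CN}(0,(\nu_{f-1}-\nu_f)I_\ell)$ for $1\le f\le J$. The signal $Y^{t,f}=Y^t+\sum_{f'>f}\Xi_{f'}$ has total noise variance $\nu_f$. For any $\mathcal C$ determined by the inputs and the noise of earlier rounds, put
$$
\Phi_f(\mathcal C)=I(\Xi_f;Y^{t,f-1}\mid\mathcal C)=\mathsf h(Y^{t,f-1}\mid\mathcal C)-\mathsf h(Y^{t,f}\mid\mathcal C).
$$
This measures how predictable the signal is between the scales $\nu_f$ and $\nu_{f-1}$.

Because $\Xi_f$ is independent of every such $\mathcal C$, enlarging $\mathcal C$ can only increase $\Phi_f$. Conditioning on all inputs and all earlier noise gives
$$
0\le\Phi_f(\mathcal C)\le\delta\ell\log P. \tag{4}
$$

We also use two elementary facts.

**Lemma 3.**

(a) Let $Z\sim\mathcal{CN}(0,\nu I_\ell)$ be independent of $(U,U_0,\mathcal C)$, where $U$ is bounded and $\|U_0\|^2\le\lambda\ell\nu$. Then
$$
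|\mathsf h(U+U_0+Z\mid\mathcal C)-\mathsf h(U+Z\mid\mathcal C)|\le\ell\log(2+\lambda).
$$

(b) Let $(W_i)_{i\in E}$ be independent, let $\mathcal D$ be any random variable, and write $\iota(S)=I(W_S;\mathcal D)$ for fixed $S\subseteq E$. If a random set $S$ contains each $i\in E$ with probability at most $\theta$, then $\mathbb E\,\iota(S)\le\theta\,\iota(E)$.

### 5.2 Optimality Results

The next lemma is the only step that uses causality. It says that, at level $f$, knowing the final sum is worth no more than shrinking the cut by $f$ steps.

**Lemma 4 (Masking).** Suppose Assumptions 1–3 hold, and let $\theta=(J+1)^n/K$. In every round, for $1\le f\le J$ and $f\le x\le N$,
$$
\Phi_f(\mathcal C_x,W_\oplus)\le\Phi_f(\mathcal C_{x-f})+\theta\ell(R+n\beta\log P)+o(\ell\log P).
$$

*Proof sketch.* Each device in $S_{x-f}$ has many counterparts in $S_x$ that share its past labels but are now faded below $\nu_f$. Earlier rounds could not single it out from them, so their inputs mask its input in both the history and the sum. At level $f$ these counterparts are effectively silent. Appendix B gives the full proof.

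Summing over the cuts makes these inequalities telescope. Level $f$ can help only about $f$ of the $N+1$ cuts, while every cut must carry the whole payload.

**Lemma 5 (Converse).** Under Assumptions 1–3, every reliable protocol satisfies
$$
\limsup_{P\to\infty}\frac{R}{\log P}\le n\int_0^\beta\min\Big(1,\frac u\kappa\Big)\,du\le\frac{n\beta^2}{2\kappa}.
$$

Lemmas 2 and 5 give the main result.

**Theorem 1.** Suppose Assumptions 1 and 2 hold. Fix $\rho,\varepsilon>0$, let $\Gamma=P^\rho$, and define
$$
\Theta=\sum_{i=1}^m\prod_{t=1}^n\Big(\frac{\sqrt\Gamma}{\Lambda_i^t}\Big)^a .
$$
Let $\Theta'$ be the same sum restricted to devices with $\min_t\Lambda_i^t\ge\Gamma$.

(i) If $\Theta\le P^{-\varepsilon}$, then FedROT is reliable with payload at least $\log\Gamma$.

(ii) If $\Theta'\ge P^{\varepsilon}$, then no protocol with payload at least $\log\Gamma$ is reliable.

In particular, if $\Gamma\le\min_{i,t}\Lambda_i^t$, then $\Theta'=\Theta$, and the exponent of $\Theta$ decides feasibility whenever it is nonzero.

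The next corollary concerns real updates. For $F_i(x)=\frac12\|x-w_i\|^2$ we have $\nabla F(x)=x-\frac1m\sum_iw_i$, so its second part is a lower bound for every federated learning algorithm on this channel.

**Corollary 1.** Let device $i$ hold $w_i\in[0,1]^d$. The server must find $\hat x$ with $\|\hat x-\frac1m\sum_iw_i\|_\infty\le\zeta$, with probability tending to one uniformly in the inputs. Suppose that $\log(1/\zeta)/\log P\to\infty$.

- Under the hypothesis of Theorem 1(i), this is possible if $d\log(1/\zeta)\le(1-\varepsilon)\ell\log\Gamma$.
- Under the hypothesis of Theorem 1(ii), it is impossible if $d\log(1/\zeta)\ge(1+\varepsilon)\ell\log\Gamma$.

With more rounds, the payload can exceed that of one unfaded round. For statistically identical devices we cover this range as well.

**Theorem 2.** Suppose Assumptions 1 and 2 hold with $\Lambda_i^t=P$, $m=\lceil P^{a\kappa}\rceil$ for some $\kappa>0$, and $\ell\to\infty$. Let $\rho^*$ be the supremum of all $\rho\ge0$ for which a payload of at least $\rho\log P$ is reliably achievable. Then
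$$
\max_{j\in\{2,\dots,n\}}\frac{2(j-\kappa)_+}{j^2}\ \le\ \frac{\rho^*}{n}\ \le\ \max_{j\in[2,n]}\frac{2(j-\kappa)_+}{j^2}=
\begin{cases}1-\kappa/2,&\kappa\le1,\\ 1/(2\kappa),&1\le\kappa\le n/2,\\ 2(n-\kappa)_+/n^2,&\kappa\ge n/2.\end{cases}
$$
The bounds coincide if $\kappa\le1$, if $\kappa\ge n/2$, or if $2\kappa$ is an integer. The lower bound is always at least $24/25$ of the upper bound.

**Remark 1.**

**On truncated inversion.** A device that sends its whole update in its first good round needs $\max_t|h_i^t|^2\ge\Gamma$, up to subpolynomial factors. For $\Gamma\le\min_t\Lambda_i^t$ it fails with probability of order $\prod_t(\Gamma/\Lambda_i^t)^a$, independently of the other devices. This is the criterion of Theorem 1 with $\Gamma$ in place of $\sqrt\Gamma$. When Theorem 1 is tight, even the best threshold therefore delivers only half of the optimal payload.

**On channel knowledge.** Apart from the number of rounds and the noise margin $\Delta$, FedROT depends only on $\Gamma$. The same code is optimal for every path-loss profile and every fading law for which Theorem 1 is tight. Mobility enters only through the product of each device's gains over the $n$ rounds.

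**On causality.** If each device knows its own $n$ coefficients in advance, then $\sqrt\Gamma$ can be replaced by $\Gamma^{1/n}$ in Theorem 1(i); see Appendix C. For $n\ge3$, a converse that ignores the order in which fades are revealed therefore cannot prove part (ii). This includes the usual cut-set bound.

## 6 Conclusion

For exact aggregation under a deadline, the tradeoff between availability and signal quality is governed by the square root of the target SNR, provided the mean SNRs exceed that target. Local channel knowledge attains this limit, and no causal channel knowledge or feedback improves it.

The results concern SNR exponents for a fixed number of rounds, and we have not optimized the subpolynomial factors. Three questions remain open: the gap of at most 4% in Theorem 2, heterogeneous networks whose mean SNRs fall below the target, and real averaging at precisions that are only polynomial in $m$.

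## Appendix A: Analysis of FedROT

### A.1 Proof of Lemma 1

Fix $V$ and put $\sigma=\max(2,\lceil QV^{-1/r}\rceil)\le Q$. Since $V<cQ^r$, we have $QV^{-1/r}\ge1/c$, and hence $\sigma\le2cQV^{-1/r}$.

Let $\mathcal B=\{0,\dots,V-1\}\times\{0,\dots,\sigma-1\}^r$, so that $|\mathcal B|\ge Q^r\ge M/c$. For a unit $g$, map $(v,s)\in\mathcal B$ to $gv+\sum_ks_kQ^k\in\mathbb Z_M$. Let $p_V(g)$ be the probability that two independent uniform points $(v,s)$ and $(v',s')$ have the same image.

**Bounding collisions.** Take $g$ uniform among the units. If $v=v'$, a collision forces $s=s'$, because $\sigma\le Q$ and $Q^r\le M$. This case contributes $1/|\mathcal B|\le c/M$.

If $v\ne v'$, the collision congruence has at most $\gcd(v-v',M)$ solutions $g$. The number of units is $M\prod_{p\mid M}(1-1/p)\ge M/\tau(M)$. Moreover,
$$
\mathbb E\big[\gcd(v-v',M)\mathbf 1_{v\ne v'}\big]\le\frac2V\sum_{u=1}^{V}\gcd(u,M)\le\frac2V\sum_{e\mid M}e\cdot\frac Ve=2\tau(M).
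$$
Thus $\mathbb E\,p_V(g)\le(c+2\tau(M)^2)/M$.

There are at most $1+\log_2M$ values of $V$. Summing over them, we find a unit $g_1$ with $p_V(g_1)\le D/(2M)$ for every $V$. By Cauchy–Schwarz, the image $\mathcal A$ of $\mathcal B$ then has at least $2M/D$ elements.

**Covering the group.** Since $0,1\in\mathcal A$, the Cayley graph of $\mathbb Z_M$ with generators $\mathcal A-\mathcal A$ is connected. Let $0=z_0,\dots,z_L=w$ be a shortest path.

The translates $z_0+\mathcal A,\ z_2+\mathcal A,\ z_4+\mathcal A,\dots$ are disjoint, since an intersection would shorten the path. Hence $\lfloor L/2\rfloor+1\le D/2$, and $L\le D$. So $w$ is a sum of at most $D$ elements of $\mathcal A-\mathcal A$, which gives (1). ∎

### A.2 Proof of Lemma 2

In round 1 we have $|v^1|\le u^1$; note that $V=1$ forces $v^1=0$. In a later round, at most $r$ terms of size at most $u^t/r$ are added. Every transmitted symbol therefore has squared modulus at most $2\Delta^2(u^t)^2/|h^t|^2=1$.

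Suppose that some digit $s_k$ is never sent. Then $u^1<M$, and the choice of $V$ gives $u^1<2DV$. Also, for every $t\ge2$,
$$
u^t<r\mu_{k,t}|s_k|\le2rcD\,\mu_{k,t}\,QV^{-1/r}.
$$
Multiply these inequalities and use (2). The factor $V$ cancels:
$$
\prod_{t=1}^nu^t<2D\,(2rc^2D)^r\,Q^{\,r+r(r-1)/2}\le(2nc^2D)^nM^{n/2}.
$$
The last step uses $r+r(r-1)/2=rn/2$ and $Q^r\le M$. This contradicts (3).

Hence $\sum_tg_tv_i^t\equiv w_i$ for every device and every coordinate. A real noise coordinate has magnitude at least $\Delta/2$ with probability at most $e^{-\Delta^2/4}$. If none of the $2n\ell$ coordinates does, then $y^t=\sum_iv_i^t$ throughout, and the output is $W_\oplus$. ∎

## Appendix B: The Converse

### B.1 Proof of Lemma 3

(a) Let $Z'$ be an independent copy of $Z$, and put $T=U+Z$ and $T'=U+U_0+Z'$. Then
$$
\begin{aligned}
\mathsf h(T'\mid\mathcal C)-\mathsf h(T\mid\mathcal C)&=\mathsf h(T'\mid T,\mathcal C)-\mathsf h(T\mid T',\mathcal C)\\
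&\le\mathsf h(U_0+Z'-Z)-\mathsf h(Z)\le\ell\log(2+\lambda),
\end{aligned}
$$
by the Gaussian maximum-entropy bound. Exchanging $T$ and $T'$ gives the other direction.

(b) Order $E$. The chain rule and independence give
$$
\iota(S)=\sum_{i\in S}I\big(W_i;\mathcal D,W_{\{j\in S:j<i\}}\big)\le\sum_{i\in S}I\big(W_i;\mathcal D,W_{\{j\in E:j<i\}}\big).
$$
The terms on the right are nonnegative and do not depend on $S$. Their sum over all of $E$ is $\iota(E)$. Taking expectations proves the claim. ∎

### B.2 Proof of Lemma 4

Write $S=S_{x-f}$. Consider each string $\pi\in\{0,\dots,J\}^{t-1}$ of weight at most $x-f$. The path $(\pi,f,0,\dots,0)$ has weight at most $x$, so $S_x$ contains $K^x$ devices on it. Let $E\subseteq S_x$ be the union of $S$ and all these devices. This set has two properties.

- **(P1)** Every device in $E\setminus S$ has $|h_i^t|^2\le\nu_f$.
- **(P2)** For each such $\pi$, at least $K^x$ devices of $E$ have past labels $\pi$, and at most $(J+1)^nK^{x-1}$ of them lie in $S$. Every device of $E$ has one of these pasts.

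Let $\mathcal C=(\Pi_t,W_{E^c})$ and $U=\sum_{i\in S}h_i^tX_i^t$. Let $Z_f$ be the total noise in $Y^{t,f}$, and define
$$
\widehat Y=U+Z_f+\Xi_f,\qquad\widehat\Phi(\cdot)=I(\Xi_f;\widehat Y\mid\cdot).
$$
Like $\Phi_f$, the quantity $\widehat\Phi$ increases with the conditioning.

**(i) Removing the faded devices.** Since $E\subseteq S_x$, we have $\Phi_f(\mathcal C_x,W_\oplus)\le\Phi_f(\mathcal C,W_\oplus)$.

Given $\mathcal C$, the signals of the devices outside $E$ are known and can be subtracted. By (P1), the combined signal of $E\setminus S$ has squared norm at most $|E|^2\ell\nu_f$. Apply Lemma 3(a) at the noise variances $\nu_f$ and $\nu_{f-1}$:
$$
\Phi_f(\mathcal C,W_\oplus)\le\widehat\Phi(\mathcal C,W_\oplus)+2\ell\log(2+|E|^2).
$$

**(ii) Removing the sum.** The pair $(\Xi_f,Z_f)$ is independent of the inputs and of $\mathcal C$. Also, $\widehat Y$ is a function of $(\mathcal C,W_S,\Xi_f,Z_f)$. Therefore
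$$
\begin{aligned}
\widehat\Phi(\mathcal C,W_\oplus)&=\widehat\Phi(\mathcal C)+I(\Xi_f;W_\oplus\mid\widehat Y,\mathcal C)\\
&\le\widehat\Phi(\mathcal C)+I(\Xi_f,\widehat Y;W_\oplus\mid\mathcal C)\\
&\le\widehat\Phi(\mathcal C)+I(W_S;W_\oplus\mid\mathcal C).
\end{aligned}
$$
The variable $\mathcal C_{x-f}$ determines $\mathcal C$ and all signals from outside $S$. Hence $\widehat\Phi(\mathcal C)\le\widehat\Phi(\mathcal C_{x-f})=\Phi_f(\mathcal C_{x-f})$.

**(iii) Using causality.** It remains to bound $I(W_S;W_\oplus\mid\mathcal C)$. Let $\mathcal D=(W_\oplus,\Pi_t^-,W_{E^c})$. The round-$t$ reports from outside $E$ are determined by $\mathcal D$, and those from $E$ have entropy at most $|E|b$. So
$$
I(W_S;W_\oplus\mid\mathcal C)\le I(W_S;\mathcal D)+|E|b .
$$

Fix the shared randomness, together with the fading and labels of rounds before $t$. For a given set $E$, this determines the joint law of $(W_E,\mathcal D)$, because the protocol has not seen later fading. In particular, it determines the set function $\iota(\cdot)=I(W_{\cdot}\,;\mathcal D)$.

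Before conditioning on the path counts, the remaining labels and the priorities are independent and identically distributed across $\mathcal I$. Permuting them among devices with the same past labels preserves their law and all path counts. It permutes the pair $(S,E)$ accordingly.

Consequently, given $E$, its members with the same past labels are equally likely to belong to $S$. By (P2), each does so with probability at most $\theta$. Lemma 3(b) now gives $I(W_S;\mathcal D)\le\theta I(W_E;\mathcal D)$.

Finally, $W_E$ is independent of $W_{E^c}$, and the combined signal of $E$ has squared norm at most $|E|^2\ell P^\beta$ in each round. The chain rule over the earlier rounds yields
$$
I(W_E;\mathcal D)\le\log|\mathbb G|+n|E|b+n\ell\log(1+|E|^2P^\beta).
$$
Since $|E|$ is bounded and $b=o(\ell\log P)$, combining (i)–(iii) proves the lemma. ∎

### B.3 Proof of Lemma 5

Write $\mathcal C_x^t$ for $\mathcal C_x$ in round $t$. Since $S_x$ is nonempty, $W_\oplus$ is uniform given $W_{S_x^c}$. Fano's inequality and the chain rule give, for every $x$,
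$$
(1-o(1))\,\ell R\le\sum_{t=1}^nI(W_\oplus;Y^t\mid\mathcal C_x^t)+n|S_N|b+\log2. \tag{5}
$$

Fix $t$. Telescoping the definition of $\Phi_f$ gives
$$
I(W_\oplus;Y^t\mid\mathcal C_x)=I(W_\oplus;Y^{t,0}\mid\mathcal C_x)+\sum_{f=1}^J\big[\Phi_f(\mathcal C_x,W_\oplus)-\Phi_f(\mathcal C_x)\big].
$$
The noise in $Y^{t,0}$ has variance $P^\beta$, so the first term is at most $\ell\log(1+|S_N|^2)$.

Now sum the bracket over $x=0,\dots,N$. Use the upper bound in (4) when $x<f$, and Lemma 4 when $x\ge f$. Each resulting term $\Phi_f(\mathcal C_{x-f})$ cancels one of the subtracted terms, and the remaining subtracted terms are nonnegative. Hence
$$
\frac1{N+1}\sum_{x=0}^N\big[\Phi_f(\mathcal C_x,W_\oplus)-\Phi_f(\mathcal C_x)\big]\le\min\Big(1,\frac f{N+1}\Big)\delta\ell\log P+\theta\ell(R+n\beta\log P)+o(\ell\log P).
$$

Average (5) over $x$ and use $(N+1)\delta\ge\kappa$:
$$
(1-nJ\theta-o(1))\frac R{\log P}\le n\sum_{f=1}^J\delta\min\Big(1,\frac{f\delta}\kappa\Big)+n^2J\theta\beta+o(1).
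$$
Let $P\to\infty$, then $K\to\infty$ so that $\theta\to0$, and finally $J\to\infty$. The Riemann sum converges to the stated integral. ∎

## Appendix C: Proofs of the Main Results

### C.1 Proof of Theorem 1

**(i)** Take $c=2$, $Q=\lceil\Gamma^{1/(2r)}\rceil$ and $\Delta^2=4\log(2n\ell P)$. Then $\sqrt\Gamma\le M\le2^n\sqrt\Gamma$, so the payload is at least $\log\Gamma$. The rounding error probability is at most $1/P$, and the right side of (3) is $\sqrt\Gamma\,P^{o(1)}$.

Choose $s\in(0,a)$ with $An(a-s)\le\varepsilon/2$. Integrating the upper bound in Assumption 1 gives
$$
\mathbb E\,(|h_i^t|^2/\Lambda_i^t)^{-s}\le1+\frac{As}{a-s}.
$$
Let $x_i=\prod_t(\sqrt\Gamma/\Lambda_i^t)$, and note that $x_i\ge P^{-An}$. By independence and Markov's inequality, device $i$ violates (3) with probability at most
$$
P^{o(1)}x_i^s\le P^{\varepsilon/2+o(1)}x_i^a,
$$
uniformly in $i$. Summing over the devices gives $P^{\varepsilon/2+o(1)}\Theta\to0$. Lemma 2 completes the proof.

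**(ii)** Let $\eta=\varepsilon/(4an)$. Group the devices counted in $\Theta'$ by rounding each exponent $\log\Lambda_i^t/\log P$ up to a multiple $\alpha_t$ of $\eta$. Then $\alpha_t\ge\rho$, and the number of groups is bounded.

Along a subsequence, the group $\mathcal I$ of one fixed vector $(\alpha_t)$ contributes a constant fraction of $\Theta'$. For large $P$ in this subsequence,
$$
|\mathcal I|\,P^{\,a\sum_t(\rho/2-\alpha_t+\eta)}\ge P^{3\varepsilon/4}.
$$
Thus Assumption 3 holds with $\beta=\rho$ and $\kappa=n\rho/2+\varepsilon/(2a)$. By Lemma 5, a reliable protocol satisfies, along the subsequence,
$$
\limsup\frac R{\log P}\le\frac{n\rho^2}{n\rho+\varepsilon/a}<\rho .\qquad∎
$$

### C.2 Proof of Corollary 1

**Achievability.** Fix an integer $B\ge2$, and take $Q,\Delta$ as in C.1. The moduli $M_k=kB!\,Q^r-1$, for $k\in[B]$, are pairwise coprime. Indeed, a common prime factor of two of them does not divide $B!\,Q^r$. It must then divide $k-k'$, and hence $B!$, which is a contradiction.

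Run FedROT with these moduli on $B$ real coordinates. The constants $c=kB!$ are fixed, so the proof in C.1 still applies. By the Chinese remainder theorem, these coordinates deliver a sum modulo $\prod_kM_k\ge\Gamma^{B/2}$. They therefore deliver the exact integer sum of $m$ digits in base $L=\lfloor\Gamma^{B/2}/m\rfloor$.

Represent each entry of $w_i$ within $\zeta$ by $\lceil\log(1/\zeta)/\log L\rceil$ such digits. This takes
$$
(1+o(1))\,d\log(1/\zeta)\,B/\log L
$$
real coordinates. Since $\log L\ge(B/2-A/\rho-o(1))\log\Gamma$, the count is at most $2\ell$ when $B$ is large enough.

**Converse.** Put $L=\lfloor1/(3m\zeta)\rfloor$, and use inputs $w_i=z_i/L$ with $z_i\in\{0,\dots,L-1\}^d$. Rounding $mL\hat x$ recovers $\sum_iz_i$. This gives a reliable protocol over $\mathbb Z_L^d$ with payload
$$
(1-o(1))\,d\log(1/\zeta)/\ell\ge\log\Gamma,
$$
contradicting Theorem 1(ii). ∎

### C.3 Proof of Theorem 2

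**Upper bound.** Take $\mathcal I=[m]$ and $\alpha_t=1$. For $\beta\in(0,1]$, Assumption 3 holds with $\kappa-n(1-\beta)$ in place of $\kappa$, provided this number is positive. Apply Lemma 5 in three cases.

- For $\kappa\le n/2$, take $\beta=1$. The integral equals $1-\kappa/2$ if $\kappa\le1$, and $1/(2\kappa)$ otherwise.
- For $n/2\le\kappa<n$, take $\beta=2(1-\kappa/n)$. Then $\kappa-n(1-\beta)=n\beta/2$, so $\rho^*\le\beta$.
- For $\kappa\ge n$, the lemma gives $\rho^*\le\beta/2$ for every $\beta\in(0,1]$, so $\rho^*=0$.

These values equal the stated maximum, since $2(j-\kappa)/j^2$ increases up to $j=2\kappa$ and then decreases.

**Lower bound.** Fix an integer $j\in\{2,\dots,n\}$ with $j>\kappa$. Split each round into $j$ parts of $\lfloor\ell/j\rfloor$ symbols. Run $n$ copies of the $j$-round code, one on each cyclic interval of $j$ rounds, with the rounds taken in chronological order. Each round serves exactly $j$ copies.

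By Theorem 1(i), every copy is reliable at any positive exponent below $2(1-\kappa/j)$. Hence $\rho^*\ge(n/j)\cdot2(1-\kappa/j)$.

**Comparison.** If $\kappa\le1$ or $\kappa\ge n/2$, the maximum is attained at an integer endpoint. Otherwise, the ratio of the $j$-th lower bound to $1/(2\kappa)$ is $1-(1-2\kappa/j)^2$.

Suppose that $i\le2\kappa\le i+1$ for an integer $i$ with $2\le i<n$. One of $j=i$ and $j=i+1$ then gives $|1-2\kappa/j|\le1/(2i+1)\le1/5$. The ratio is thus at least $24/25$, and it equals one when $2\kappa$ is an integer. ∎

### C.4 The Lookahead Claim in Remark 1

Take a prime $M\in[\sqrt\Gamma,2\sqrt\Gamma]$ and independent uniform weights $g_1,\dots,g_n\in\mathbb Z_M$. Consider the integer boxes $\prod_t\{0,\dots,V_t-1\}$ whose sides are powers of two, are at most $2^{\lceil\log_2M\rceil}$, and have product at least $M$.

There are $O((\log M)^n)$ such boxes. On each, the map $v\mapsto\sum_tg_tv^t$ has expected collision probability at most $2/M$. As in A.1, one choice of weights gives every box an image of size at least $2M/D'$, where $D'=O((\log M)^n)$.

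For large $M$ these images have at least two elements, so their differences generate $\mathbb Z_M$. The shortest-path argument of A.1 then represents every residue with $|v^t|\le D'(V_t-1)$.

A device that knows all its budgets chooses $V_t$ as the largest permitted power of two not exceeding $\max(1,u^t/D')$. It succeeds whenever $\prod_tu^t\ge(2D')^nM$, that is, whenever $\prod_t|h^t|^2\ge\Gamma P^{o(1)}$. The estimate in C.1(i) now applies with $\Gamma^{1/n}$ in place of $\sqrt\Gamma$. ∎
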